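# Geodesic Connectivity of Deep Network Landscapes: Nearly Straight Paths and an Exact Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Li and Wu observed that independently trained networks can be joined by a path of minima that is barely longer than the straight line between them. Their analysis of this *geodesic connectivity* covers a two-layer teacher–student model, and leaves it unproved even for linear networks.

We prove it for wide networks of any depth, on arbitrary data. At a width linear in the sample size, every two minima are joined by a seven-piece path of minima with an explicit bound on its excess length. Under a spectral norm bound, the geodesic distance on the minima manifold agrees with the metric of a convex body up to an additive constant, and the optimal rate for the normalized geodesic distance is $1+\Theta(1/m)$ at width $m$. For ReLU networks we also prove a converse. Well-separated minima are geodesically connected in the wide limit if and only if the barrier on the segment between them is negligible compared with the $L$-th power of their norm, where $L$ is the depth.

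## 1 Introduction

Independent training runs usually end at minima that are separated by a barrier along the straight line, but are joined by a curved path of low loss [FB17, DVSH18, GIP+18]. The existence of such paths in wide networks is well understood. Much less is known about their length.

The natural measure is the normalized geodesic distance (NGD): the length of the shortest path of minima divided by the Euclidean distance. Lin, Li and Wu [LLW24] reported upper estimates between $1.001$ and $1.051$ on MNIST and CIFAR-10. In smaller models they saw the NGD fall towards $1$ as the width grew. They suggested that wide landscapes are close to convex in some sense, and proposed sparsity of the neurons as the cause.

This paper makes the first suggestion precise and proves it. The mechanism does not involve sparsity. A few neurons of any wide minimum can be released by a short move, and they can hold the fit while all the others travel in a straight line. Our contributions are as follows.

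- **Nearly straight paths.** For any activation and depth, we bound the geodesic distance between *every* pair of minima (Theorem 2). The bound gives NGD $\to1$ for independent runs that move by a vanishing fraction of their initial norm (Corollary 3). A version for the population loss has no dependence on the sample size (Theorem 5).
- **Near convexity.** The minima in a spectral norm ball, with their geodesic distance, lie within Gromov–Hausdorff distance $O(1)$ of that ball, whose diameter has order $\sqrt m$. The NGD converges at the optimal rate $1/m$ (Theorem 4).
- **An exact criterion.** For ReLU networks we characterize the separated pairs whose NGD tends to $1$ (Theorem 6). We also bound all geodesic distances with a constant independent of the depth and the data (Theorem 7), and show that sparsity alone is not sufficient (Proposition 8).
- **Linear networks.** We prove the convergence observed in [LLW24] for linear networks (Theorem 9).

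### 1.1 Related works

**Existence of paths.** Connectivity has been proved under width conditions [FB17, VBB19, Ngu19, Led20, Ngu21] and under conditions on the endpoints, such as dropout stability [KWL+19, NBM21]. Affine subspaces of minima appear in [SGJ+21]. Recent work on two-layer networks controls norm constraints [ZKZ+26] or barrier heights [Bat26] along the path. We borrow from this literature, especially [FB17, KWL+19, NBM21], the scheme of releasing neurons, placing a small network on them, and switching the output to it. The new task is to do this with short moves at every minimum, including those with degenerate features.

**Length of paths.** Freeman and Bruna [FB17] introduced the normalized length and estimated it numerically. The closest theoretical work is [LLW24], which treats two-layer networks with an orthonormal teacher and fixed output weights. We know of no earlier theorem comparing geodesic and Euclidean distances for deep nonlinear networks.

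**Tools.** Our selection of neurons is a submatrix bound of the type in [Lun89], proved with the potential function of Batson, Spielman and Srivastava [BSS12]. Reconstructing removed neurons linearly from the remaining ones is also the basis of spectral pruning [SAM+18]. We use the standard decomposition of a ReLU network into a difference of convex functions [ZNL18], applied along a line in parameter space.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. For index sets $S,T$, the symbols $u_T$ and $W[S,T]$ denote a subvector and a submatrix.

A network of depth $L\ge2$, width $m$ and activation $\sigma$ is given by
$$h_0=x\in\mathbb R^d,\qquad h_l=\sigma(W_lh_{l-1}+b_l)\in\mathbb R^m\quad(1\le l<L),\qquad f(x;\theta)=W_Lh_{L-1}+b_L\in\mathbb R^p .$$
The vector $\theta$ collects all weights and biases, and $\theta^{\rm out}=(W_L,b_L)$. For inputs $x_1,\dots,x_n$, let $F(\theta)\in\mathbb R^{p\times n}$ be the matrix of outputs. Fix a nonempty closed convex set $\mathcal Y\subset\mathbb R^{p\times n}$ and put
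$$\mathcal M=\{\theta:F(\theta)\in\mathcal Y\}.$$
When $\mathcal Y$ consists of the label matrix alone, $\mathcal M$ is the zero-loss manifold. The definition also covers sublevel sets of convex losses such as cross-entropy. We call the elements of $\mathcal M$ minima in all cases.

**Definition (Geodesic distance and barrier).** For distinct $\theta,\theta'\in\mathcal M$, write $\Delta=\theta'-\theta$. Let $d_{\mathcal M}(\theta,\theta')$ be the infimum of the lengths of paths in $\mathcal M$ joining them. Their NGD and their linear barrier are
$$G(\theta,\theta')=\frac{d_{\mathcal M}(\theta,\theta')}{\|\Delta\|},\qquad \operatorname{bar}(\theta,\theta')=\sup_{0\le t\le1}\operatorname{dist}\big(F(\theta+t\Delta),\mathcal Y\big).$$
A path is *$k$-PL* if it consists of at most $k$ line segments.

**Definition (Reference network).** A reference network is a network $\phi$ of some width $q$, with the same depth and activation, such that $F(\phi)\in\mathcal Y$.

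If the inputs are distinct and $\sigma$ is continuous and not a polynomial, there is a reference network with $q=n$. Indeed, the functions $\sigma(w\cdot x+b)$ have dense span in the continuous functions on any compact set [Pin99, Theorem 3.1]. So $n$ of them have an invertible matrix of values on the inputs. Repeat this in each hidden layer, then solve for $W_L$. Note that $\phi$ does not depend on $m$.

## 3 Deep networks with arbitrary activation

Throughout this section, $\phi$ is a reference network of width $q$. The proofs are in Appendix A.

### 3.1 Star-shaped connectivity with short legs

For $\theta_1,\dots,\theta_k$, set
$$R=\max_i\|\theta_i\|,\qquad \rho=11\sqrt{\frac{kq}{m}}\,R+\max_i\|\theta_i^{\rm out}\|+2\|\phi\| .\tag{1}$$

**Theorem 1.** Let $m\ge10(kn+q)$ and $\theta_1,\dots,\theta_k\in\mathcal M$. There is an affine subspace $\mathcal A\subset\mathcal M$ such that each $\theta_i$ is joined to $\mathcal A$ by a 3-PL path in $\mathcal M$ of length at most $\rho$.

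In particular, the convex hull of the $\theta_i$ lies within distance $\rho$ of $\mathcal A$. Every point of $\mathcal A$ serves as a center: it is joined to each $\theta_i$ by a 4-PL path that is at most $2\rho$ longer than the straight line.

### 3.2 The geodesic connectivity

From now on, $R$ and $\rho$ refer to the pair $\theta,\theta'$, so that $k=2$.

**Theorem 2.** Let $m\ge10(2n+q)$. For all $\theta,\theta'\in\mathcal M$,
$$d_{\mathcal M}(\theta,\theta')\le\|\Delta\|+4\rho\tag{2}$$
and
$$d_{\mathcal M}(\theta,\theta')^2\le\|\Delta\|^2+16\rho(4\rho+D),\qquad D^2=\sum_{l<L}\Big(2n\|W_l'-W_l\|_{\rm op}^2+\|b_l'-b_l\|^2\Big).\tag{3}$$
Each bound is met by a 7-PL path.

No assumption is made on how the minima were found or on the conditioning of their features. A width of order $n$ is needed in general, since sublevel sets can be disconnected at $m=n$ [Ngu21].

By (2), $G\to1$ as $m\to\infty$ whenever $R\to\infty$, $\|\Delta\|$ is comparable to $R$, and the output layers have norm $o(R)$. The usual initialization has all three properties.

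**Corollary 3.** Fix the data, $L$, $\sigma$, $\phi$ and $s>0$. Let $\theta_0,\theta_0'$ have zero biases and independent $N(0,s^2/\text{fan-in})$ weights. Let $\delta_m=o(\sqrt m)$. With probability tending to one, all $\theta,\theta'\in\mathcal M$ with $\|\theta-\theta_0\|,\|\theta'-\theta_0'\|\le\delta_m$ satisfy
$$G(\theta,\theta')\le1+\frac{C(1+\delta_m)}{\sqrt m},$$
where $C$ does not depend on $m$.

For example, gradient flow on a smooth nonnegative loss moves at most $(t\cdot\text{initial loss})^{1/2}$ in time $t$, by the Cauchy–Schwarz inequality. The corollary therefore applies to any runs that start at bounded loss and reach $\mathcal M$ in time $o(m)$.

We next make near convexity precise. Let $\mathcal B_K$ be the convex set of parameters with $\|W_l\|_{\rm op}\le K$ and $\|b_l\|\le K$ for all $l$. For $L\ge3$ its diameter has order $\sqrt m$.

**Theorem 4.** Let $\sigma$ be Lipschitz with $\sigma(0)=0$, and let $L\ge3$ and $K>\|\phi\|$. There is a constant $C$ such that, for every $m\ge10(2n+q)$:

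1. every point of $\mathcal B_K$ is within distance $C$ of $\mathcal M\cap\mathcal B_K$;
2. all $\theta,\theta'\in\mathcal M\cap\mathcal B_K$ satisfy
$$\|\Delta\|^2+C^{-1}\operatorname{bar}(\theta,\theta')^2\le d_{\mathcal M}(\theta,\theta')^2\le\|\Delta\|^2+C.$$

Hence the Gromov–Hausdorff distance between $(\mathcal M\cap\mathcal B_K,d_{\mathcal M})$ and $(\mathcal B_K,\|\cdot\|)$ stays bounded as the width grows. If $\|\Delta\|^2$ has order $m$ and the barrier does not vanish, then
$$G(\theta,\theta')=1+\Theta(1/m).$$
Appendix A.5 exhibits such pairs, so the rate cannot be improved.

### 3.3 The population loss

If a small increase in loss is allowed, the width need only be large compared with that of one good network. Let $\mathcal L(\theta)=\mathbb E\,\ell(f(x;\theta),y)$ for any distribution with $\mathbb E\|x\|^2<\infty$, where $\ell(\cdot,y)$ is nonnegative, convex and 1-Lipschitz. Put
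$$\kappa(\theta)=\sum_{l=1}^{L-1}\big(\mathbb E\|h_l\|^2\big)^{1/2}\prod_{j>l}\|W_j\|_{\rm op}.$$

**Theorem 5.** Let $\sigma$ be 1-Lipschitz, and let $\phi$ be any network of width $q<m$. Any two parameters $\theta,\theta'$ are joined by a 7-PL path of length at most $\|\Delta\|+4\rho$ on which
$$\mathcal L\le\max\{\mathcal L(\theta),\mathcal L(\theta'),\mathcal L(\phi)\}+2\sqrt{q/m}\,\max\{\kappa(\theta),\kappa(\theta')\}.$$

If $\sigma(0)=0$, both $\rho$ and $\kappa$ are bounded on $\mathcal B_K$ independently of $m$.

## 4 ReLU networks

In this section $\sigma(z)=\max(z,0)$. The proofs are in Appendix B.

### 4.1 A criterion for geodesic connectivity

The output of a depth-$L$ network can grow like the $L$-th power of its norm. We measure the barrier on this scale:
$$\beta(\theta,\theta')=\frac{\operatorname{bar}(\theta,\theta')}{(1+R)^L}.$$

**Theorem 6.** Let the inputs be distinct. There are $c,C>0$, depending only on the inputs, $L$ and $p$, such that for all $m\ge30n$ and all $\theta,\theta'\in\mathcal M$,
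$$c\,\beta^2\le\frac{d_{\mathcal M}(\theta,\theta')-\|\Delta\|}{1+R}\le C\big(\beta+m^{-1/2}\big)^{1/(2L)}.$$
Consequently, along any sequence of pairs with $m\to\infty$ and $\|\Delta\|/(1+R)$ bounded away from zero,
$$G(\theta,\theta')\to1\quad\Longleftrightarrow\quad\beta(\theta,\theta')\to0 .$$

For such sequences the criterion distinguishes two regimes.

- **Growing norm.** Suppose $R\to\infty$ and some layer $l\ge2$ has $\|W_l\|_{\rm op}+\|W_l'\|_{\rm op}=o(R)$. This holds, for instance, if its stable rank diverges in both networks. Along the segment, $\|F\|\le C(1+R)\prod_{j\ge2}\|W_j\|_{\rm op}+C(1+R)^{L-1}=o(R^L)$. So $G\to1$, with no condition on the output layer.
- **Bounded norm.** If $R$ stays bounded, then $G\to1$ exactly when the barrier tends to zero. Here geodesic connectivity is equivalent to asymptotic linear connectivity.

Thus an NGD near $1$ is compatible with a large barrier. Like sharpness [DPBB17], it is also sensitive to rescaling. Multiplying $(W_1,b_1)$ by a positive factor and dividing $W_2$ by it, at both endpoints, changes $R$ but changes no function along the segment.

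### 4.2 A bound for all minima

Even when the criterion fails, the detour is limited.

**Theorem 7.** For every $\psi\in\mathcal M$ there is a reference network of width $4(n+1)$ with $\|\phi\|\le3\|\psi\|$. If $m\ge100n$, then for all data, all depths and all $\theta,\theta'\in\mathcal M$,
$$d_{\mathcal M}(\theta,\theta')\le48\max\{\|\theta\|,\|\theta'\|\}.$$

### 4.3 Sparsity is not sufficient

Consider the teacher–student model of [LLW24] with $M\ge2$ teacher neurons. They show that its minima are the matrices in which every row is a nonnegative multiple of one of $e_1,\dots,e_M$, and the rows of type $j$ sum to $e_j$.

Their neuron-sparse distribution makes each row zero with probability $r\in(0,1)$, and otherwise gives it a uniform type. For two independent draws they state that $G\le1+O(1/(r\sqrt m))$ with high probability. Their definition does not specify the magnitudes of the rows, and the conclusion fails for the uniform choice.

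**Proposition 8.** Draw the types independently as above. Given the types, draw the magnitudes within each type uniformly from the simplex. Then two independent minima satisfy
$$G^2\ge1+\frac{(1-r)(M-1)}{2M-1+r}-o(1)$$
in probability as $m\to\infty$.

The argument in [LLW24] treats the mean squared difference of two weights as a constant. Here it has order $m^{-2}$.

## 5 Linear networks

Let $\mathcal M=\{(A_L,\dots,A_1):A_L\cdots A_1=Q\}$ with $0\ne Q\in\mathbb R^{1\times d}$ and hidden width $m$. The experiment in [LLW24] takes $d=m$, which is outside the range of Theorem 2. A direct construction, given in Appendix C, covers every input dimension.

**Theorem 9.** Let $m\ge2$. If all factors of $\theta,\theta'\in\mathcal M$ have spectral norm at most $K$, then
$$d_{\mathcal M}(\theta,\theta')^2\le\|\Delta\|^2+(16LK)^2.$$

For $d=m$, minima within bounded distance of two independent Gaussian initializations of variance $1/m$ have $K=O(1)$ and $\|\Delta\|^2=\Theta(m)$ with high probability. They therefore satisfy $G\le1+O(1/m)$.

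## 6 Conclusion

The minima manifold of a wide network is nearly convex at large scales, because holding the fit with a small subnetwork costs little compared with moving all the weights. For ReLU networks, the normalized barrier decides exactly when separated minima are joined by nearly straight paths.

Three questions remain. Our polygonal paths use seven pieces, whereas the experiments in [LLW24] find low-loss paths with two. We prove that the NGD converges, but not that it decreases monotonically in the width. Finally, the two exponents in Theorem 6 do not match.

## A Proofs in Section 3

### A.1 Two lemmas

The first lemma finds neurons that have small weights and can be reconstructed stably from the others.

**Lemma 10.** Let $E\subset\mathbb R^m$ be a subspace of dimension at most $r$. Let $a_1,\dots,a_m\ge0$, $q\ge1$ and $m\ge10(r+q)$. There are a set $T$ of $q$ indices, with complement $S$, and a matrix $B$ with $\|B\|_{\rm op}\le1$, such that
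$$u_T=Bu_S\quad\text{for all }u\in E,\qquad\sum_{i\in T}a_i\le\frac{2q}{m}\sum_{i=1}^ma_i .$$

*Proof.* The set $J=\{i:a_i\le\frac2m\sum_ja_j\}$ has at least $m/2$ elements. We choose $T\subset J$, which gives the second property. If $E=\{0\}$, any such choice works.

Otherwise, take a matrix whose columns are an orthonormal basis of $E$, and let $v_i^\top$ be its rows. Then $\sum_iv_iv_i^\top=I$. Write $\Phi_s(A)=\operatorname{tr}(sI-A)^{-1}$. We add indices to $T$ one at a time, maintaining
$$A:=\sum_{i\in T}v_iv_i^\top\prec sI,\qquad\Phi_s(A)\le4r,\qquad s=\frac14+\frac{|T|}{4q}.$$
This holds for $T=\emptyset$.

Suppose $|T|<q$. Put $s'=s+\frac1{4q}$, $N=(s'I-A)^{-1}$ and $\mu=\Phi_s(A)-\Phi_{s'}(A)$. Diagonalizing $A$ shows that $\mu\ge\frac1{4q}\operatorname{tr}N^2>0$. The nonnegative numbers
$$g_i=\frac{v_i^\top N^2v_i}{\mu}+v_i^\top Nv_i$$
therefore have sum $\operatorname{tr}N^2/\mu+\operatorname{tr}N\le4q+4r$. Since $|J\setminus T|\ge m/2-q\ge4q+4r$, some $i\in J\setminus T$ has $g_i\le1$.

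For this index, $v_i^\top Nv_i<1$, so $A+v_iv_i^\top\prec s'I$. The Sherman–Morrison formula gives
$$\Phi_{s'}(A+v_iv_i^\top)=\Phi_{s'}(A)+\frac{v_i^\top N^2v_i}{1-v_i^\top Nv_i}\le\Phi_{s'}(A)+\mu\le4r.$$
So we may add $i$ to $T$.

After $q$ steps, $A\prec\frac12I$. Hence $\|u_T\|\le\|u_S\|$ for all $u\in E$, and $u_S\mapsto u_T$ is a well-defined linear contraction. Extend it by zero on the orthogonal complement of its domain. ∎

**Lemma 11.** If some point of the segment $[\theta,\theta']$ is at distance at least $\delta$ from $\mathcal M$, then $d_{\mathcal M}(\theta,\theta')^2\ge\|\Delta\|^2+4\delta^2$.

*Proof.* Let the point be $z=\theta+t\Delta$. A path in $\mathcal M$ from $\theta$ to $\theta'$ meets the hyperplane through $z$ orthogonal to $\Delta$, at distance at least $\delta$ from $z$. Its length is therefore at least
$$\sqrt{t^2\|\Delta\|^2+\delta^2}+\sqrt{(1-t)^2\|\Delta\|^2+\delta^2}\ge\sqrt{\|\Delta\|^2+4\delta^2}.\qquad∎$$

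### A.2 Proof of Theorem 1

For each hidden layer $l$, let $E_l$ be the span of the $kn$ feature vectors $h_l(x_j;\theta_i)$. For a neuron $u$ of that layer, let $a_{l,u}$ be the sum of squares of its incoming weights, bias and outgoing weights over all $k$ networks.

Lemma 10 gives $T_l$, $S_l$ and $B_l$. Each parameter is attached to at most two hidden neurons, so
$$\omega^2:=\sum_l\sum_{u\in T_l}a_{l,u}\le\frac{4kq}{m}R^2.\tag{4}$$

Identify $T_l$ with the $l$-th hidden layer of $\phi$. Define $\mathcal A$ by fixing the incoming weights and biases of the $T$-neurons and of the output neurons. These take their values in $\phi$, with zero weights from all $S$-neurons. All other parameters are free. Every network in $\mathcal A$ computes $f(\cdot;\phi)$, so $\mathcal A\subset\mathcal M$.

Starting from $\theta=\theta_i$, we follow three segments.

*Segment 1: release the $T$-neurons.* For all hidden layers $l$ at once, and $0\le t\le1$, replace the column blocks of $W_{l+1}$ by
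$$W_{l+1}[:,S_l]+t\,W_{l+1}[:,T_l]B_l\qquad\text{and}\qquad(1-t)\,W_{l+1}[:,T_l].$$
On the data, $(h_l)_{T_l}=B_l(h_l)_{S_l}$. By induction over the layers, all features and outputs on the data are unchanged. The length is at most $\sqrt2\,\omega$.

*Segment 2: install $\phi$.* Move the incoming weights and biases of the $T$-neurons linearly to their values in $\mathcal A$. The $S$-neurons and the output now receive nothing from the $T$-neurons, so their values are unchanged. The parameters being moved start with norm at most $(1+\sqrt2)\omega$. The length is at most $(1+\sqrt2)\omega+\|\phi\|$.

*Segment 3: switch the output.* Move the output layer linearly to its value in $\mathcal A$. The outputs move linearly from $F(\theta)$ to $F(\phi)$, so they remain in $\mathcal Y$. The length is at most $\|\theta^{\rm out}\|+\sqrt2\,\omega+\|\phi\|$.

The path ends in $\mathcal A$. Since $2(1+3\sqrt2)<11$, its length is at most $\rho$ by (4). ∎

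We will use one further property: on the data, the features of the $S$-neurons are constant along the whole path.

### A.3 Proof of Theorem 2

Let $\alpha,\alpha':[0,1]\to\mathcal M$ be the paths just constructed from $\theta$ and $\theta'$, run at constant speed at most $\rho$. Their endpoints lie in $\mathcal A$ and are at most $\|\Delta\|+2\rho$ apart. Joining them by a segment proves (2).

For (3), we let most of the weights start moving during the first three segments. Set $S_0=\{1,\dots,d\}$. Let $P_l$ be the orthogonal projection onto the span of the vectors $h_l(x_j;\theta)_{S_l}$ and $h_l(x_j;\theta')_{S_l}$. Its rank is at most $2n$. Define a parameter vector $V$ by
$$V_l[S_l,S_{l-1}]=(W_l'-W_l)[S_l,S_{l-1}]\,(I-P_{l-1})\qquad(1\le l<L),$$
with all other entries zero.

The vector $V$ is parallel to $\mathcal A$, and its blocks annihilate the $S$-features along $\alpha$ and $\alpha'$. By induction over the layers, adding a multiple of $V$ to a point of either path changes no feature or output on the data.

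The entries of $\Delta-V$ fall into three groups.

- The blocks $[S_l,S_{l-1}]$ and the hidden biases have norm at most $D$.
- The weights attached to $T$-neurons have norm at most $2\omega$.
- The output layer has norm at most $\|\theta^{\rm out}\|+\|\theta'^{\rm out}\|$.

Hence $\|\Delta-V\|\le D+2\rho$.

Since $\theta\ne\theta'$, we have $\rho>0$. Put $\tau=\rho/(4\rho+D)\le\frac14$ and define
$$\gamma(t)=\alpha(t/\tau)+tV,\qquad\gamma(1-t)=\alpha'(t/\tau)-tV\qquad(0\le t\le\tau).$$
On $[\tau,1-\tau]$, interpolate linearly between the two points $\gamma(\tau),\gamma(1-\tau)\in\mathcal A$. This is a 7-PL path in $\mathcal M$.

Let $e(t)=\gamma(t)-\theta-t\Delta$, so that $e(0)=e(1)=0$. On the two outer intervals,
$$\|\dot e\|\le\rho/\tau+D+2\rho\le v:=2\rho/\tau .$$
On the middle interval, $e$ is affine and its endpoint values have norm at most $\tau v$. Therefore
$$\int_0^1\|\dot e\|^2\le2\tau v^2+\frac{(2\tau v)^2}{1-2\tau}\le4\tau v^2=16\rho(4\rho+D).$$
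Finally, $\int\dot e=0$, so
$$\operatorname{length}(\gamma)^2\le\int_0^1\|\dot\gamma\|^2=\|\Delta\|^2+\int_0^1\|\dot e\|^2.\tag{5}$$
This proves (3). ∎

### A.4 Proof of Corollary 3

By the law of large numbers, in probability,
$$\|\theta_0\|^2/m\to(L-1)s^2,\qquad\|\theta_0-\theta_0'\|^2/m\to2(L-1)s^2,\qquad\|\theta_0^{\rm out}\|^2\to ps^2,$$
and likewise for $\theta_0'$. With probability tending to one, every admissible pair thus has $R=O(\sqrt m)$, $\|\Delta\|\ge s\sqrt m$ and $\rho=O(1+\delta_m)$. Apply (2). ∎

### A.5 Proof of Theorem 4

Constants in this proof do not depend on $m$.

*Part 1.* Take a point of $\mathcal B_K$. Let $T$ be the first $q$ indices and $S$ the rest. Replace $W_1$, $W_L$ and all biases by those of $\phi$, padded with zeros. For $1<l<L$, replace $W_l$ by the block diagonal matrix formed from the $l$-th weight matrix of $\phi$ and $W_l[S,S]$.

The result lies in $\mathcal M\cap\mathcal B_K$. Each bias changes by at most $2K$. Each weight matrix changes by a matrix of rank at most $\max\{d,p,2q\}$ and spectral norm at most $2K$. The total change is therefore bounded.

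*Part 2.* On $\mathcal B_K$ we have $R=O(\sqrt m)$, $\|\theta^{\rm out}\|=O(1)$ and $D=O(1)$. So $\rho=O(1)$, and (3) gives the upper bound.

On $\mathcal B_{K+1}$, induction over the layers shows that the features are bounded and Lipschitz in $\theta$, uniformly in $m$. The same holds for $F$. Some point of the segment is thus at distance at least $\min\{1,\operatorname{bar}/C\}$ from $\mathcal M$. The barrier is bounded on $\mathcal B_K$, so Lemma 11 gives the lower bound. ∎

*Pairs attaining the rate.* Take ReLU, exact interpolation of labels that are not all equal, and $K\ge2\|\phi\|$. Let $\theta$ be $\phi$ padded with zeros. Obtain $\theta'$ by doubling $(W_{L-1},b_{L-1})$ and halving $W_L$. Then set $W_2[S,S]=KI$ in $\theta$ and $W_2'[S,S]=-KI$ in $\theta'$.

Both points lie in $\mathcal M\cap\mathcal B_K$, and $\|\Delta\|^2=\Theta(m)$. At the midpoint, $f-b_L$ is multiplied by $\frac32\cdot\frac34=\frac98$. So the barrier is bounded below independently of $m$.

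### A.6 Proof of Theorem 5

Let $h_l,h_l'$ be the features of $\theta,\theta'$. With $a_{l,u}$ as in A.2 and the convention $0/0=0$, give neuron $u$ of layer $l$ the score
$$\frac{a_{l,u}}{\sum_va_{l,v}}+\frac{\mathbb E\,h_{l,u}^2}{2\,\mathbb E\|h_l\|^2}+\frac{\mathbb E\,(h'_{l,u})^2}{2\,\mathbb E\|h_l'\|^2}.$$
Let $T_l$ consist of the $q$ neurons of lowest score. Their total score is at most $2q/m$. Thus (4) holds, and both networks satisfy $\mathbb E\|(h_l)_{T_l}\|^2\le\frac{4q}m\mathbb E\|h_l\|^2$.

Use the path that proves (2), now with $B_l=0$. Its length bound is unchanged. On Segment 1, the perturbed features satisfy $\tilde h_1=h_1$ and
$$\|\tilde h_{l+1}-h_{l+1}\|\le\|W_{l+1}\|_{\rm op}\big(\|\tilde h_l-h_l\|+\|(h_l)_{T_l}\|\big),$$
where $h_L$ stands for the output. So the output changes by at most $2\sqrt{q/m}\,\kappa(\theta)$ in $L^2$, and the loss by no more.

Segment 2 leaves the function unchanged. Segment 3 takes convex combinations of it with $f(\cdot;\phi)$, and on $\mathcal A$ the function equals $f(\cdot;\phi)$. The same argument applies from $\theta'$, and convexity of the loss completes the proof. ∎

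## B Proofs in Section 4

### B.1 Proof of Theorem 6

Here $c$ and $C$ depend only on the inputs, $L$ and $p$. For $r\ge1$ and $\|\psi\|,\|\psi'\|\le r$, induction over the layers gives $\|h_l\|\le Cr^l$ on the data, and
$$\|F(\psi)-F(\psi')\|\le Cr^{L-1}\|\psi-\psi'\|.\tag{6}$$

We also need to control the oscillation of the outputs along a segment, independently of the width. Write $\operatorname{TV}$ for total variation on $[0,1]$.

**Lemma 12.** Let $\|\psi\|,\|\psi'\|\le r$ with $r\ge1$, and put $g(t)=F(\psi+t(\psi'-\psi))$. Let $g_N$ be the piecewise linear interpolant of $g$ at $0,\frac1N,\dots,1$. Then $\operatorname{TV}(g-g_N)\le Cr^L/N$.

*Proof.* Let $\mathcal C$ be the cone of continuous, nonnegative, nondecreasing convex functions on $[0,2]$. It is closed under sums, products and maxima. For $u\in\mathcal C-\mathcal C$, put
$$\nu(u)=\inf\{P(2)+Q(2):u=P-Q,\ P,Q\in\mathcal C\}.$$
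Then $\nu$ is subadditive and submultiplicative, and $\nu(w+t\delta)\le|w|+2|\delta|$. The identity $\sigma(P-Q)=\max(P,Q)-Q$ gives $\nu(\sigma(u))\le2\nu(u)$.

Fix an input $x$. Let $\nu_l$ be the vector of values of $\nu$ on the activations of layer $l$, viewed as functions of $t$. The entrywise matrix $|W_l|+2|W_l'-W_l|$ has Frobenius norm at most $5r$, and likewise for the biases. Hence
$$\|\nu_0\|\le\|x\|,\qquad\|\nu_l\|\le10r(\|\nu_{l-1}\|+1),$$
and the same recursion holds for the output. So each entry of $g$ equals $P-Q$ with $P,Q\in\mathcal C$ and $P(2)+Q(2)\le Cr^L$.

On $[0,1]$, the right derivative of $P$ is nondecreasing and takes values in $[0,P(2)]$. On each interpolation interval, it differs from its mean by at most its increase over that interval. Summing gives $\operatorname{TV}(P-P_N)\le P(2)/N$. The same holds for $Q$. ∎

Now put $r=1+R$. By (6), $\beta\le C$.

*Lower bound.* Let $z$ be a point of the segment at which the barrier is attained, and let $\psi\in\mathcal M$. If $\|\psi-z\|<r$, then $\|\psi\|\le2r$, and (6) gives $\|\psi-z\|\ge c\beta r$. Since $\beta\le C$, it follows that $\operatorname{dist}(z,\mathcal M)\ge c\beta r$ in all cases. Lemma 11 and $\|\Delta\|\le2r$ yield
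$$d_{\mathcal M}(\theta,\theta')-\|\Delta\|\ge\sqrt{\|\Delta\|^2+4c^2\beta^2r^2}-\|\Delta\|\ge c'\beta^2r.$$

*Upper bound.* We release $n$ neurons per layer and use them to cancel the error along the segment. Put $\eta=\beta+m^{-1/2}$.

**Step 1: release the neurons.** Follow Segments 1 and 2 of A.2 with $k=2$, $q=n$ and the zero network in place of $\phi$. These two segments preserve the outputs for any choice of $\phi$.

We reach $\psi,\psi'\in\mathcal M$ in which all parameters attached to $T$-neurons vanish. The two paths have length at most $Cr/\sqrt m$, so $\|\psi\|,\|\psi'\|\le Cr$. Define $g$ as in Lemma 12. By (6),
$$\operatorname{dist}(g(t),\mathcal Y)\le C\eta r^L\qquad(0\le t\le1).$$

**Step 2: choose a correction of small variation.** Let $N=\lceil\eta^{-1/2}\rceil$. Let $y(t)$ be the piecewise linear curve whose value at $j/N$ is the point of $\mathcal Y$ nearest to $g(j/N)$. By convexity, $y(t)\in\mathcal Y$ for all $t$.

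The correction $e=y-g$ vanishes at $0$ and $1$. Since $\eta\le C$, Lemma 12 gives
$$\operatorname{TV}(e)\le\operatorname{TV}(y-g_N)+\operatorname{TV}(g_N-g)\le CN\eta r^L+Cr^L/N\le C\sqrt\eta\,r^L.$$

**Step 3: realize the correction.** As in Section 2, fix a layer of $n$ ReLU neurons whose feature matrix $H\in\mathbb R^{n\times n}$ on the data is invertible. Put $\Lambda=\eta^{1/(2L)}r$, so that $\operatorname{TV}(e)\le C\Lambda^L$.

Starting from $\psi$, move the parameters entering $T_1$ linearly to $\Lambda$ times those of this layer. At the same time, move each block $W_l[T_l,T_{l-1}]$ with $1<l<L$ to $\Lambda I$. This has length at most $C\Lambda$ and does not affect the outputs. The features on $T_{L-1}$ are now $\Lambda^{L-1}H$.

Next, move all parameters not attached to $T$-neurons linearly from their values in $\psi$ to those in $\psi'$, while setting
$$W_L[:,T_{L-1}]=\Lambda^{1-L}e(t)H^{-1}.$$
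The output at time $t$ is $g(t)+e(t)=y(t)\in\mathcal Y$. This part has length at most
$$\|\psi'-\psi\|+C\Lambda^{1-L}\operatorname{TV}(e)\le\|\psi'-\psi\|+C\Lambda.$$

Since $e(1)=0$, we can then return the $T$-neurons to zero and retrace the path from $\psi'$ to $\theta'$. The total length is at most $\|\Delta\|+Cr/\sqrt m+C\Lambda$. As $r/\sqrt m\le\Lambda$, the upper bound follows.

The equivalence follows because $\|\Delta\|$ is comparable to $r$ along the sequences considered. ∎

### B.2 Proof of Theorem 7

We use the following case of [BSS12, Theorem 3.1]. If $v_1,\dots,v_m\in\mathbb R^r$ satisfy $\sum_iv_iv_i^\top=I$, there are $s_i\ge0$, at most $4r$ of them nonzero, with $I\preceq\sum_is_iv_iv_i^\top\preceq9I$.

Consequently, for every $r$-dimensional subspace $E\subset\mathbb R^m$ there is a nonnegative diagonal matrix $\Gamma$, with at most $4r$ nonzero entries, such that
$$\|u\|\le\|\Gamma u\|\le3\|u\|\qquad(u\in E).$$
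The first inequality provides a matrix $J$ with $\|J\|_{\rm op}\le1$ and $J\Gamma u=u$ on $E$.

For each hidden layer of $\psi$, let $w_l$ be the vector of row norms of the matrix $(W_l,b_l)$. Apply the statement above to the span of $w_l$ and the $n$ feature vectors, obtaining $\Gamma_l$ and $J_l$. With $J_0=I$ and $\Gamma_L=I$, define
$$\tilde W_l=\Gamma_lW_lJ_{l-1},\qquad\tilde b_l=\Gamma_lb_l.$$

By positive homogeneity and induction, the new features on the data are $\Gamma_lh_l$, and the outputs are unchanged. For $l<L$,
$$\|(\tilde W_l,\tilde b_l)\|\le\|\Gamma_lw_l\|\le3\|(W_l,b_l)\|,$$
and the norm of the output layer does not increase. Delete the neurons on which $\Gamma_l$ vanishes, and pad with zeros if necessary. This gives $\phi$ of width $q=4(n+1)$ with $\|\phi\|\le3\|\psi\|$.

If $m\ge100n$, then $m\ge10(2n+q)$ and $2q/m\le0.16$. Taking $\psi=\theta$ gives $\rho\le(4.4+1+6)R$. By (2), $d_{\mathcal M}\le2R+45.6R\le48R$. ∎

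### B.3 Proof of Proposition 8

Let $w_i,w_i'$ be the rows of the two minima. Call $i$ *conflicting* if both rows are nonzero and have different types.

Along a path of minima, each row stays on the coordinate axes. A conflicting row must pass through zero, so it travels at least $\|w_i\|+\|w_i'\|$. Any other row travels at least $\|w_i-w_i'\|$. By Minkowski's inequality, the squared length of the path is at least the sum of the squared lengths travelled by the rows. Thus
$$d_{\mathcal M}^2\ge\|\Delta\|^2+2\sum_{i\text{ conflicting}}\|w_i\|\,\|w_i'\|.$$

Put $s=1-r$. Every type occurs with probability tending to one. Represent the magnitudes within each type as independent standard exponential variables divided by their sum. Each such sum is $(1+o(1))sm/M$. With $Z=M^2/(s^2m)$, the law of large numbers gives
$$\frac{\|\theta\|^2}{Z},\ \frac{\|\theta'\|^2}{Z}\to2s,\qquad\frac{\langle\theta,\theta'\rangle}{Z}\to\frac{s^2}M,\qquad\frac1Z\sum_{i\text{ conflicting}}\|w_i\|\,\|w_i'\|\to s^2\Big(1-\frac1M\Big).$$
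Hence
$$G^2\ge1+\frac{2s^2(1-1/M)}{4s-2s^2/M}-o(1)=1+\frac{s(M-1)}{2M-s}-o(1).\qquad∎$$

## C Proofs in Section 5

### Proof of Theorem 9

For a minimum, define the row vectors $u_L=1$ and $u_{l-1}=u_lA_l$. They are nonzero because $u_0=Q\neq0$. Put $v_l=u_l/\|u_l\|$ and $s_l=\|u_{l-1}\|/\|u_l\|$. Then
$$v_lA_l=s_lv_{l-1},\qquad0<s_l\le K,\qquad\prod_ls_l=\|Q\|.$$

We interpolate these quantities between $\theta$ and $\theta'$. The vectors $v_0$ and $v_L$ agree at the two endpoints, and we keep them fixed. Since $m\ge2$, every other $v_l(t)$ can follow a great circle at speed at most $\pi$.

For $s=(s_1,\dots,s_L)$, take the coordinatewise geometric interpolation. It preserves the product and is monotone in each coordinate, so its length is at most $LK$. Run it at constant speed.

Let $\bar A_l(t)=(1-t)A_l+tA_l'$, and define
$$A_l(t)=\bar A_l(t)+e_l(t),\qquad e_l=v_l^\top\big(s_lv_{l-1}-v_l\bar A_l\big).$$
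Then $e_l(0)=e_l(1)=0$, and $v_lA_l=s_lv_{l-1}$ at all times. Hence $A_L(t)\cdots A_1(t)=\|Q\|v_0=Q$, so the path lies in $\mathcal M$.

Differentiating, and using $\|\bar A_l\|_{\rm op}\le K$ and $\|A_l'-A_l\|_{\rm op}\le2K$, gives
$$\|\dot e_l\|\le|\dot s_l|+2\pi K+2\pi K+2K\le|\dot s_l|+15K.$$
Thus $\|\dot e\|\le LK+15\sqrt L\,K\le16LK$, and the computation in (5) completes the proof. ∎
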